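# Minimax Conformal Classification from Many Sources under Generalized Covariate Shift with Posterior Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Labeled data are often spread over many small sources, each with its own covariate distribution and its own distortion of the class probabilities. We study set-valued classification when every source is related to the target by *covariate shift with posterior drift*, or by its single-threshold generalization, and all shifts are unknown. For smooth decision boundaries, we determine the minimax rate of recovering the optimal prediction set from any number of sources of any sizes. At accuracy $\epsilon$, a source with $m\ge2$ observations is worth $m\min(1,m\epsilon^\gamma)$ observations from a single large source. If the target-to-source density ratios are bounded above, then $\gamma=1$. If they are also bounded below, then $\gamma$ drops to an explicit value in $[1/2,1)$ with three regimes. The reason is a packing inequality: bounded shifts can confound two boundaries, but they cannot confound many at once. A knockout procedure built on this inequality attains the rate and has finite-sample coverage for all distributions. The bounds match up to constants, except for a polylogarithmic factor in one regime of very smooth boundaries.

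## 1 INTRODUCTION

A classifier for a new population usually has to be built from few labels. Related labels may be plentiful but scattered: hundreds of clinics may each hold a few dozen records. Each clinic sees its own mix of patients and has its own tendency to diagnose. What the clinics plausibly share is the ordering of patients by risk.

Scott (2019) formalized this relation as *covariate shift with posterior drift* (**CSPD**). The covariate distribution may change, and the source posterior is an increasing function of the target posterior. Wang and Qiao (2025) introduced a generalization, **g-CSPD**, in which order is preserved only across one threshold. Both assumptions suit set-valued classification, because optimal prediction sets are level sets of the posteriors (Lei, 2014; Sadinle et al., 2019).

Conformal prediction (Vovk et al., 2005) gives such sets a coverage guarantee. Building on Tibshirani et al. (2019), Wang and Qiao (2025) constructed a weighted conformal classifier and bounded its distance to the optimal set. Their bound presumes the true likelihood ratio and an accurate estimate of one source posterior. They left the theory for multiple sources open, and suggested either merging the sources or fitting each separately. Merging can be inconsistent (Section 2.2), and a small source cannot be fitted accurately on its own.

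Existing minimax theories do not cover this problem. Cai and Wei (2021) assume that every link fixes the known threshold $1/2$, and Hanneke and Kpotufe (2022) assume a shared optimal classifier. In both theories, equally informative sources enter the minimax rate only through their total size. Tian (2026) allows source-specific links in sparse single-index models. Multi-source conformal methods have been developed for other shift models and coverage goals (Liu et al., 2024; Hore et al., 2026; Yang and Jin, 2026). Han et al. (2026) determine how many target labels are needed to calibrate a fixed score.

**Contributions.** We find the minimax rate under both **CSPD** and **g-CSPD**, with constants that do not depend on the number or sizes of the sources. The main result concerns covariate densities bounded above and below, the standard setting of nonparametric classification. There the optimal procedure uses the source covariates to decide which comparisons of labels can be trusted. We prove that the candidates it cannot separate form a small set, and we give a matching lower bound for each regime of the rate. We also show that **g-CSPD** is polynomially harder than **CSPD** for boundaries smoother than Lipschitz.

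Several tools come from earlier work. Comparing pairs of observations to remove an unknown link goes back to Han (1987) and Manski (1987), and slow rates for such criteria are familiar from Kim and Pollard (1990). Tournaments follow Birgé (2006) and Lugosi and Mendelson (2020). Our packing inequality uses a multilevel form of Maurey's sampling argument (Pisier, 1981). Our lower bounds correlate perturbations of a density and a regression function, as in Robins et al. (2009).

## 2 BACKGROUND

### 2.1 Notations and Settings

Write a covariate as $x=(s,z)\in[0,1]\times[0,1]^{d-1}$, with $d\ge2$. For a subset of Euclidean space, $|\cdot|$ is Lebesgue measure. Labels lie in $\{1,\dots,K\}$. We observe $m_\ell\ge2$ instances from source $P_\ell$, for $\ell=1,\dots,M$, and $n\geq 1$ instances from the target $Q$. All instances are independent, and the origin of each is known. We write $P_\ell g=\int g\,dP_\ell$.

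Classes are treated separately, so fix a class $j$ and a level $\alpha\in(0,1)$. Put $y=\mathbf 1\{Y=j\}$. Let $\eta_\ell$ and $\eta_Q$ be the class-$j$ posteriors under $P_\ell$ and $Q$. Let $Q_j$ be the target law of $X$ given $Y=j$.

The optimal region $C_{j,\alpha}$ is the upper level set of $\eta_Q$ with $Q_j(C_{j,\alpha})=1-\alpha$. Estimates $\hat C_{j,\alpha}$ define the classifier $\hat C(x)=\{j:x\in\hat C_{j,\alpha}\}$. As in Wang and Qiao (2025), the loss is $Q_j(\hat C_{j,\alpha}\triangle C_{j,\alpha})$.

### 2.2 Covariate Shift with Posterior Drift for Several Sources

Under **CSPD**, each $\eta_\ell$ is an increasing function of $\eta_Q$. Under **g-CSPD**, each $\eta_\ell$ is a function of $\eta_Q$, possibly not monotone, that has $C_{j,\alpha}$ as an upper level set.

Mixtures of sources inherit neither property. Suppose the target ranks points by $f=s+\theta(2z_1-1)$, where $|\theta|\le1$. Consider two sources, indexed by $\xi=\pm1$, with

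$$\text{density }\ 1+\xi(z_1-\tfrac12),\qquad\text{posterior }\ \tfrac12+\tfrac1{16}(f-2\theta\xi).$$

Both satisfy **CSPD**. Their equal mixture has uniform covariates and posterior $\frac12+\frac s{16}$ for every $\theta$. A sample from the mixture therefore carries no information on $\theta$.

### 2.3 Smooth Contours

Sources share only contours with the target, so we place the smoothness assumption on the contours. We use the boundary-fragment form of Korostelev and Tsybakov (1993).

Fix $\beta\ge1$ and $L\ge128$. Let $\mathcal B$ consist of the functions $b(v,z)$ on $[0,1]^d$ with $\beta$-Hölder norm at most $L$ such that

$$b(0,z)=0,\quad b(1,z)=1,\quad \int b(v,z)\,dz=v,\quad \frac1L\le\frac{b(v',z)-b(v,z)}{v'-v}\le L .$$

The score $f_b(x)$ is the solution $v$ of $b(v,z)=s$. Its upper set $S_b(v)=\{f_b>v\}=\{s>b(v,z)\}$ has volume $1-v$.

Constants $c,C$ depend only on $(\beta,d,L,\alpha)$ and may change from line to line.

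## 3 METHODOLOGY

### 3.1 Candidates and Panels

Fix a small resolution $\epsilon$. Put $\kappa=1/\beta$ under **CSPD** and $\kappa=1$ under **g-CSPD**, and let

$$r=\epsilon^\kappa,\qquad D=\epsilon^{-(d-1)/\beta}.$$

Each level $v_0\in\epsilon\mathbb Z\cap[0,1]$ has a *window* $I$. It is $[v_0-r,v_0+r]\cap[0,1]$ under **CSPD** and $\{v_0\}$ under **g-CSPD**. Write $\mathbb E_v$ for the average over $v\in I$, and define

$$\rho(b,b')^2=\mathbb E_v\int\{b(v,z)-b'(v,z)\}^2dz .$$

The initial *list* at $v_0$ is a minimal $\epsilon$-net of $\mathcal B$ in the supremum norm on $I\times[0,1]^{d-1}$. A *candidate* is a level $v_0$ together with a member $b$ of its list. Its *region* is $S_b(v_0)$.

The procedure uses bandwidths $1/2\ge h_0>\dots>h_{i_*}=\epsilon$. A source of size at most $3/h_0$ forms one *piece*. A larger source is cut into pieces with sizes in $[1/h_0,3/h_0]$.

A *panel of bandwidth $h$* is a collection of pieces containing between $(hr\epsilon^2)^{-1}$ and $10(hr\epsilon^2)^{-1}$ ordered within-piece pairs of distinct observations. For a kernel $k(x,y;x',y')$, let $\hat k$ be its average over these pairs. Different panels use different pieces.

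### 3.2 Rank Matches and Screening Matches

**Rank matches.** A candidate *ranks $x$ above $x'$* if $x\in S_b(v)$ and $x'\notin S_b(v)$ for some $v$ in its window. Given two candidates, let $\mathcal D$ be the set of $(x,x')$ such that the first ranks $x$ above $x'$ and the second ranks $x'$ above $x$. Put

$$k_R=(y-y')\mathbf 1_{\mathcal D}(x,x').$$

A panel votes for the first candidate if $\hat k_R>0$ and for the second if $\hat k_R<0$. Ties are broken by a fixed rule, here and below.

A rank match between nearby candidates uses only pairs with nearly equal scores, and small sources contain few such pairs. Using more distant pairs reduces the variance but introduces a bias. A screening match bounds this bias from the covariates.

**Screening matches.** For $b,b'$ in the same list and a bandwidth $h$, put $\bar b=(b+b')/2$ and

$$\psi_v=\mathbf 1_{S_b(v)}-\mathbf 1_{S_{b'}(v)},\qquad \zeta_v(x)=h^{-1}\mathbf 1\{|s-\bar b(v,z)|\le h\}.$$

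Under **CSPD**, divide $I$ into $\lceil |I|/h\rceil$ equal blocks, of length $h'$, and choose a block uniformly. Let $t$ be its right endpoint with probability $1/2$, and uniform in the block otherwise. Let $\bar\psi_t$ be $1/h'$ times the integral of $\psi_v$ from the left endpoint of the block to $t$. Under **g-CSPD**, let $\bar\psi_t=\psi_{v_0}$. Define

$$k_Y=(y-y')\,\mathbb E_v[\psi_v(x)\zeta_v(x')],\qquad k_X=\mathbb E_t[\bar\psi_t(x)\bar\psi_t(x')],\qquad \tau=\frac{c_1\rho^4}{(h+\rho)^2},$$

where $\rho=\rho(b,b')$ and $c_1$ is a small constant. A panel *abstains* if $\hat k_X>\tau$. Otherwise it votes for $b$ if $\hat k_Y>0$ and for $b'$ if $\hat k_Y<0$.

Abstentions occur when the sources assign noticeably different masses to the upper sets of $b$ and $b'$. The next lemma shows that this cannot happen for all pairs in a large family.

**Lemma 1.** Suppose the source covariate densities are at most $L$. Fix a window, a probability vector $(\lambda_\ell)$ and $\vartheta\in[\epsilon^2,1]$. Define

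$$\rho_X(b,b')^2=\sum_\ell\lambda_\ell\,\mathbb E_v\{P_\ell(S_b(v))-P_\ell(S_{b'}(v))\}^2 .$$

If all distinct members of $\mathcal L\subset\mathcal B$ satisfy $\rho\ge\epsilon$ and $\rho_X\ge\vartheta\rho$, then

$$\log\#\mathcal L\le C\vartheta^{-2}\log^3(1/\epsilon).$$

The bound involves neither the number of sources nor the entropy $D$. After one screening round the lists are therefore much shorter, and the next round can afford a smaller bandwidth.

### 3.3 Knockout Conformal Classification

Every round uses fresh panels. A candidate is eliminated if, in some match, more than a quarter of the panels vote for its opponent. Let $A$ be a large constant and put $\epsilon_i=(A+1)^i(L+1)\epsilon$. Appendix A.5 specifies $\epsilon$, the bandwidths and the numbers of panels.

**Algorithm 1: Knockout conformal classification, for class $j$**

1. Form the initial lists. Split the target sample into halves $\mathcal T_1,\mathcal T_2$.
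2. For $i=0,\dots,i_*-1$, play screening matches of bandwidth $h_i$ between all members of the same list with $\rho\ge A\epsilon_i$. After each round, replace each list by a maximal $A\epsilon_i$-separated subset of its survivors.
3. Using panels of bandwidth $\epsilon$, play rank matches between candidates whose regions satisfy $\min(|S\setminus S'|,|S'\setminus S|)\ge A\epsilon_{i_*}$. Under **CSPD**, only candidates at the same level play.
4. Keep one survivor at each level that has one. Among these, choose the candidate $(\hat v,\hat b)$ whose region $S$ minimizes $\big|\sum_{\mathcal T_1}y(\mathbf 1\{x\notin S\}-\alpha)\big|$. If there is no survivor, choose any $\hat b\in\mathcal B$.
5. Let $n_j$ be the number of class-$j$ points in $\mathcal T_2$. Let $\hat t$ be the $\lfloor\alpha(n_j+1)\rfloor$-th smallest value of $f_{\hat b}$ among them, or $-\infty$ if this index is zero.
6. Return $\hat C_{j,\alpha}=\{f_{\hat b}\ge\hat t\}$.

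The standard split conformal argument gives coverage without any assumption on the shifts. Appendix A contains all proofs.

**Theorem 1.** For arbitrary sources and target, a new instance $(X,Y)\sim Q$ satisfies $\mathbb P(Y\in\hat C(X)\mid Y=j)\ge1-\alpha$ for every class of positive probability.

## 4 ASYMPTOTIC PROPERTIES

We use the following assumptions, in which $f=f_{b^*}$ for an unknown $b^*\in\mathcal B$.

**(A).** The density of $Q_X$ lies in $[1/L,L]$. Also $\eta_Q=\phi_0\circ f$, where $\phi_0\ge1/L$ and all difference quotients of $\phi_0$ lie in $[1/L,L]$. Define $v_\alpha$ by $C_{j,\alpha}=\{f\ge v_\alpha\}$.

**(B).** For each source, $\eta_\ell=\phi_\ell\circ f$ and

$$\frac1L\le\frac{\phi_\ell(v')-\phi_\ell(v)}{v'-v}\le L\quad\text{for all }v'\ne v .$$

Under **CSPD** this holds for every $v$. Under **g-CSPD** it is required only at $v=v_\alpha$.

**(C1).** Each source covariate density is at least $1/L$, and $f(X)$ has density at most $L$ under each source.

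**(C2).** Each source covariate density lies in $[1/L,L]$.

Assumption **(C1)** combines bounded importance weights with a margin condition. Assumption **(C2)** is the usual strong density assumption, and it implies **(C1)**.

Define $\nu=2+\kappa+(d-1)/\beta$ and

$$\gamma=\begin{cases}1&\text{under (C1)},\\[2pt] \max\Big\{\dfrac12,\ \dfrac{2+\kappa}5,\ 1-\dfrac{d-1}{2\beta}\Big\}&\text{under (C2)}.\end{cases}\tag{1}$$

The effective sample size and the critical resolution are

$$N(h)=\sum_{\ell=1}^M m_\ell\min(1,m_\ell h),\qquad \epsilon_*=\sup\{\epsilon\in(0,1]:N(\epsilon^\gamma)\epsilon^\nu\le1\}.$$

**Theorem 2.** Let $\mathcal P$ be any of the four models given by **(A)**, either version of **(B)**, and either **(C1)** or **(C2)**. Put

$$\delta_*=\min\{\epsilon_*,\ n^{-\beta/(2\beta+d)}\}+n^{-1/2}.$$

For all $M$, $m_1,\dots,m_M$ and $n$,

$$c\,\delta_*\ \le\ \inf_{\hat C_{j,\alpha}}\ \sup_{\mathcal P}\ \mathbb E\,Q_j(\hat C_{j,\alpha}\triangle C_{j,\alpha})\ \le\ C\,\delta_*\log^{C_0}(e/\delta_*\vee e).$$

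Here $C_0=0$ unless $\gamma=1-(d-1)/(2\beta)$, in which case $C_0$ is a constant. In particular, $C_0=0$ under **(C1)** and whenever $\beta<d-1$.

The infimum is over all estimators, with or without coverage. The upper bound is attained by Algorithm 1. When $\epsilon_*>n^{-\beta/(2\beta+d)}$, it is run with half of the target sample in place of the sources.

For $M$ sources of common size $m$, the definition gives

$$\epsilon_*\asymp(Mm)^{-1/\nu}+(Mm^2)^{-1/(\nu+\gamma)}.$$

For example, $\beta=2$ and $d=4$ give the following values, with no logarithmic gap.

| | **(C1)** | **(C2)** |
|---|---|---|
| **CSPD** | $(Mm)^{-1/4}+(Mm^2)^{-1/5}$ | $(Mm)^{-1/4}+(Mm^2)^{-2/9}$ |
| **g-CSPD** | $(Mm)^{-2/9}+(Mm^2)^{-2/11}$ | $(Mm)^{-2/9}+(Mm^2)^{-10/51}$ |

**Small sources.** The order of $\epsilon_*$ is that of one source of size $Mm$ exactly when $m\gtrsim(Mm)^{\gamma/\nu}$. In the upper right cell, each source needs only the eighth root of the total sample size. Two observations per source already give a polynomial rate.

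**The three regimes.** The first two terms in (1) come from covariate shifts that bias the labels but are too weak to detect. The second exceeds the first when the window is narrower than the bandwidth. The third comes from shifts spread evenly over all $D$ directions in which the boundary can move.

**The cost of g-CSPD.** For one large source, the exponent is $\beta/(2\beta+d)$ under **CSPD**. Under **g-CSPD** it is the level-set exponent $\beta/(3\beta+d-1)$ (cf. Tsybakov, 1997), which is smaller for every $\beta>1$.

**Calibration.** No amount of source data removes the term $n^{-1/2}$. The pooled calibration rate of Wang and Qiao (2025) thus depends on knowing the likelihood ratio.

## 5 CONCLUSION

We have determined how much a collection of sources with unknown covariate shifts and posterior drifts contributes to a conformal classifier. The answer depends on how the observations are divided among the sources, on how much of the ordering they share, and on whether their densities are bounded above.

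The results are information-theoretic. Algorithm 1 searches exponentially large lists and uses $\beta$, $L$ and the model type, although its coverage does not depend on these being correct. Efficient computation, adaptation, and the polylogarithmic gap in the third regime remain open.

## A PROOFS

### A.1 Preliminaries

Throughout, $\epsilon$ is below a small constant. For $v$ in a window, put $v^*=v$ under **CSPD** and $v^*=v_\alpha$ under **g-CSPD**. By **(B)**, the three quantities

$$\eta_\ell(x)-\phi_\ell(v^*),\qquad f(x)-v^*,\qquad s-b^*(v^*,z)\tag{2}$$

have the same sign and comparable magnitudes.

Under **(C2)**, call a candidate *$\bar\epsilon$-good* if $\mathbb E_v\int\{b(v,z)-b^*(v^*,z)\}^2dz\le\bar\epsilon^2$. Under **(C1)**, require instead that $|b(v,z)-b^*(v^*,z)|\le\bar\epsilon$ for all $v\in I$ and all $z$. Under **CSPD**, every initial list contains an $\epsilon_0$-good candidate. Under **g-CSPD**, the list at the level nearest $v_\alpha$ does.

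**Entropy.** A $\beta'$-Hölder ball on $[0,1]^{d-1}$ has supremum-norm $\delta$-entropy at most $C\delta^{-(d-1)/\beta'}$ (Kolmogorov and Tikhomirov, 1961). So an initial list under **g-CSPD** has log-cardinality at most $CD$.

The same holds under **CSPD**. Divide the window into boundedly many intervals on which the Taylor remainder in $v$ is below $\epsilon/4$. The coefficient of order $i<\beta$ has smoothness $\beta-i$ in $z$. It is needed to accuracy $c\epsilon r^{-i}=c\epsilon^{(\beta-i)/\beta}$, which costs entropy $CD$.

**Interpolation.** For $b,b'\in\mathcal B$ and every $z$,

$$\sup_{v\in I}|b-b'|(v,z)\le C\{\mathbb E_v|b-b'|(v,z)+\epsilon\}.\tag{3}$$

Indeed, on $I$ the difference is within $C|I|^\beta\le C\epsilon$ of a polynomial of bounded degree. For such polynomials the supremum and the mean absolute value are comparable, uniformly over intervals.

**Panel variance.** For independent observations $Z,Z'$ from $P_\ell$, put

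$$\sigma_{1,\ell}^2=\mathbb E[\mathbb E(k\mid Z)^2]+\mathbb E[\mathbb E(k\mid Z')^2],\qquad \sigma_{2,\ell}^2=\mathbb Ek^2.$$

Two pairs are dependent only if they share an observation. The sum of $k$ over a piece of size $m$ therefore has variance at most $Cm^2(m\sigma_{1,\ell}^2+\sigma_{2,\ell}^2)$.

Let $\lambda_\ell$ be the fraction of a panel's pairs that come from source $\ell$. Since $mh\le3$, a panel of bandwidth $h\le h_0$ satisfies

$$\mathbb E\hat k=\sum_\ell\lambda_\ell P_\ell^{\otimes2}k,\qquad \operatorname{Var}\hat k\le Cr\epsilon^2\sum_\ell\lambda_\ell(\sigma_{1,\ell}^2+h\sigma_{2,\ell}^2).\tag{4}$$

### A.2 Proof of Lemma 1

Let $t\in[\epsilon,1]$ and $b_0\in\mathcal L$. Let $\mathcal L'\subset\mathcal L$ be $t/2$-separated and within $\rho$-distance $t$ of $b_0$. We show that

$$\log\#\mathcal L'\le C\vartheta^{-2}\log^2(1/\epsilon).$$

Covering successively at radii $1,1/2,1/4,\dots$ then proves the lemma.

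Let $p_\ell$ be the source density and $H_\ell(s,z)=\int_s^1p_\ell(s',z)ds'$. Then $H_\ell$ is $L$-Lipschitz in $s$, and $P_\ell(S_b(v))=\int H_\ell(b(v,z),z)dz$.

Let $i_1$ be the least integer with $L2^{-i_1}\le\vartheta/16$. For $0\le i\le i_1$, take a supremum-norm $2^{-i}t$-net $\mathcal N_i$ of all the univariate functions $b(\cdot,z)$ on $I$. Quantizing Taylor coefficients on $C2^{i/\beta}$ subintervals gives $\log\#\mathcal N_i\le C2^i\log(1/\epsilon)$.

Let $b^i(\cdot,z)$ be a nearest member of $\mathcal N_i$ to $b(\cdot,z)$, and put $b^{-1}=b_0$. Then $P_\ell(S_b(v))-P_\ell(S_{b_0}(v))$ is within $\vartheta t/16$ of

$$\sum_{i=0}^{i_1}\int\{H_\ell(b^i(v,z),z)-H_\ell(b^{i-1}(v,z),z)\}\,dz .$$

Replace the $i$th integral by an average over $J_i=\lceil C(i_1+1)4^{-i}\vartheta^{-2}\rceil$ independent uniform points $z$, using the same points for every $b$. Measure the error in the norm that defines $\rho_X$. Since $\rho(b^i,b^{i-1})\le3\cdot2^{-i}t$, the expected squared error is at most

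$$\sum_i9L^24^{-i}t^2/J_i\le(\vartheta t/16)^2 .$$

By Markov's inequality, some choice of points gives error at most $\vartheta t/8$ for at least three quarters of $\mathcal L'$.

Encode each such $b$ by the functions $b^i(\cdot,z)$ and $b^{i-1}(\cdot,z)$ at the $J_i$ sampled points, for every $i$. Two members with the same code satisfy $\rho_X\le3\vartheta t/8<\vartheta t/2$, so they coincide. The logarithm of the number of codes is at most $C\sum_iJ_i2^i\log(1/\epsilon)\le C\vartheta^{-2}\log^2(1/\epsilon)$. ∎

### A.3 Proof of Theorem 1

The score $f_{\hat b}$ does not depend on $\mathcal T_2$. Given the score, the labels in $\mathcal T_2$ and $Y=j$, the test score is exchangeable with the $n_j$ calibration scores. It falls strictly below $\hat t$ with probability at most $\lfloor\alpha(n_j+1)\rfloor/(n_j+1)\le\alpha$. ∎

### A.4 Error Probabilities of the Matches

**Lemma 2.** Assume **(A)**, **(B)** and **(C2)**. Let $\epsilon\le h\le h_0$ satisfy $h^5\le\epsilon^2\min(h,r)$. Take $c_1$ small and then $A$ large. Consider a screening match with $\rho=\rho(b,b')\ge A\bar\epsilon$, where $\bar\epsilon\ge\epsilon$. For a given panel, put $V=\mathbb E\hat k_X$.

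(i) If $V\le\tau/2$, the panel abstains with probability at most $1/8$.

(ii) If $b$ is $\bar\epsilon$-good, the panel votes for $b'$ with probability at most $1/8$.

*Proof.* **Variance of $\hat k_X$.** First assume **CSPD**. Let $R(z)=\sup_{v\in I}|b-b'|(v,z)$, so that $\int R^2\le C\rho^2$ by (3). For the blocks $B_1,\dots,B_q$, put $e_i=(h')^{-1}\int_{B_i}|\psi_v|dv$.

If $\psi_v(x)\ne0$, then $|s-b(v,z)|\le R(z)$. Hence $\sum_ie_i(x)\le2LR(z)/h'$. Also $\int e_i\,ds\le R(z)$. The Gram matrix of the $e_i$ in $L^2(P_\ell)$ therefore has row sums at most $C\rho^2/h'$.

Under **g-CSPD** the same bound holds with $q=1$, $e_1=|\psi_{v_0}|$ and $h'=\epsilon$, because $P_\ell e_1^2\le L\rho\le L\rho^2/\epsilon$. In both cases $qh'\in[r,2r]$ and $h'\ge\min(h,r)/2$.

The kernel $k_X$ is positive semidefinite, and $|k_X|\le q^{-1}\sum_ie_i\otimes e_i$. The dominating kernel has rank at most $q$ and operator norm at most $C\rho^2/r$ on $L^2(P_\ell)$. With $V_\ell=\mathbb E_t(P_\ell\bar\psi_t)^2$, it follows that

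$$\sigma_{1,\ell}^2\le C\rho^2V_\ell/r,\qquad\sigma_{2,\ell}^2\le C\rho^4/(rh').$$

By (4), $\operatorname{Var}\hat k_X\le C(\epsilon^2\rho^2V+\epsilon^2\rho^4h/h')$. Since $A\epsilon\le\rho\le1$, the hypothesis on $h$ gives

$$\frac{\epsilon^2(h+\rho)^2}{\rho^2}\le\frac4{A^2},\qquad \frac{\epsilon^2h(h+\rho)^4}{h'\rho^4}\le\frac{16\epsilon^4}{\rho^4}+16\epsilon\le\frac{32}A .$$

Thus $\operatorname{Var}\hat k_X\le Cc_1^{-2}A^{-1}(\tau V+\tau^2)$. Chebyshev's inequality proves (i). It also shows that the panel abstains with probability at least $7/8$ if $V\ge2\tau$. It remains to prove (ii) when $V<2\tau$.

**Variance of $\hat k_Y$.** Put $e=\mathbb E_v|\psi_v|$. The Gram bound gives $P_\ell e^2\le C\rho^2/r$. Let $\bar k=\mathbb E_v[|\psi_v(x)|\zeta_v(x')]$, which dominates $|k_Y|$. We have $\bar k\le e(x)/h$ and $\int\bar k\,dx'\le2e(x)$.

Moreover $\mathbb E_v\zeta_v\le C/r$, so Cauchy–Schwarz gives

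$$\int\Big(\int\bar k\,dx\Big)^2dx'\le\frac Cr\int\mathbb E_v[\|\psi_v\|_1^2\zeta_v]\,dx'\le\frac{C\rho^2}r .$$

Hence $\sigma_{1,\ell}^2+h\sigma_{2,\ell}^2\le C\rho^2/r$, and $\operatorname{Var}\hat k_Y\le C\epsilon^2\rho^2$.

**Mean of $\hat k_Y$.** Put $w(v)=P_\ell[(\eta_\ell-\phi_\ell(v^*))\zeta_v]$. Then

$$P_\ell^{\otimes2}k_Y=\mathbb E_v\big\{P_\ell\zeta_v\cdot P_\ell[(\eta_\ell-\phi_\ell(v^*))\psi_v]\big\}-\mathbb E_v\{w(v)P_\ell\psi_v\}.\tag{5}$$

Here $P_\ell\zeta_v\in[1/L,2L]$. The factor next to it equals $\mathcal E(b')-\mathcal E(b)$, where by (2)

$$\mathcal E(b)=\int_{S_b(v)\triangle S_{b^*}(v^*)}|\eta_\ell-\phi_\ell(v^*)|\,dP_\ell\asymp\int\{b(v,z)-b^*(v^*,z)\}^2dz .$$

The first term of (5) is therefore at least $c(\rho-\bar\epsilon)^2-C\bar\epsilon^2\ge c\rho^2$.

By (3), $\|\bar b(v,\cdot)-b^*(v^*,\cdot)\|_2\le C\rho$ for all $v\in I$. With (2), this gives $|w|\le C(h+\rho)$. Under **CSPD**, $w$ is also $C(h+\rho)/h$-Lipschitz. This follows because $\phi_\ell$ is Lipschitz and $\int|\zeta_v-\zeta_{v'}|ds\le C|v-v'|/h$ for each $z$.

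On a block with right endpoint $t_1$, integration by parts gives

$$\frac1{h'}\int w(v)P_\ell\psi_v\,dv=w(t_1)P_\ell\bar\psi_{t_1}-\int w'(t)P_\ell\bar\psi_t\,dt .$$

As $h'\le h$, the second term of (5) is at most $C(h+\rho)\sqrt{V_\ell}$ in absolute value. Under **g-CSPD** this bound is immediate.

Averaging over $\ell$ gives $\mathbb E\hat k_Y\ge c\rho^2-C(h+\rho)\sqrt{2\tau}\ge c\rho^2/2$ for small $c_1$. By Chebyshev's inequality, $\mathbb P(\hat k_Y\le0)\le C/A^2$. ∎

**Lemma 3.** Assume **(A)**, **(B)** and either **(C1)** or **(C2)**. Let $\bar\epsilon=\epsilon_{i_*}$ and take $A$ large. In any match of Step 3, a panel votes against an $\bar\epsilon$-good candidate with probability at most $1/8$.

*Proof.* Let the good candidate come first, with function $b$, window $I$ and region $S$. Let its opponent have function $b'$ and region $S'$. Put

$$a_1=|S\setminus S'|,\qquad a_2=|S'\setminus S|,\qquad\bar r=r+\bar\epsilon,\qquad I^*=\{v^*:v\in I\}.$$

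Fix a source $P=P_\ell$, and define

$$\Gamma(x,x')=\min_{t\in I^*}\{|f(x)-t|+|f(x')-t|\},\qquad\Delta=\int_{\mathcal D}\Gamma\,dP^{\otimes2}.$$

Let $\deg(x)=P\{x':(x,x')\in\mathcal D\}+P\{x':(x',x)\in\mathcal D\}$.

Since $f(X)$ has density at most $L$, every set $E$ satisfies $\int_E|f(x)-f(x')|dP(x')\ge P(E)^2/(4L)$. For the same reason, $P^{\otimes2}(\Gamma\le\bar\epsilon)\le C\bar r\bar\epsilon$. As $\Gamma\ge|f(x)-f(x')|$, we obtain

$$P(\deg^2)\le16L\Delta,\qquad\bar\epsilon P^{\otimes2}(\mathcal D)\le\Delta+C\bar r\bar\epsilon^2.\tag{6}$$

**Lower bound on $\Delta$.** We claim that

$$\Delta\ge cA\bar\epsilon^2(\bar r+a_1+a_2).\tag{7}$$

The set $\mathcal D$ contains $(S\setminus S')\times(S'\setminus S)$. So (6) gives

$$\Delta\ge ca_1a_2(a_1+a_2)\ge cA^2\bar\epsilon^2(\bar\epsilon+a_1+a_2).$$

This proves (7) under **g-CSPD**, where $r\le\bar\epsilon$.

Under **CSPD** we also use a local form of the inequality of Diaconis and Graham (1977). Let $F,F'$ be $f_b,f_{b'}$ clipped to $I$. Suppose $F(x)>F'(x)$. Every $x'$ with $f_b(x')<F(x)$ and $f_{b'}(x')>F'(x)$ then has $(x,x')\in\mathcal D$. Both scores are uniform under Lebesgue measure, so these $x'$ have volume at least $F(x)-F'(x)$. Thus

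$$|\mathcal D|\ge\int(F-F')_+=\frac12\int_I\int|b-b'|\,dz\,dv\ge cAr\bar\epsilon ,$$

where the last step uses (3) and $a_1+a_2\ge2A\bar\epsilon$. By (6), $\Delta\ge cAr\bar\epsilon^2-C\bar r\bar\epsilon^2$. Adding the two lower bounds proves (7).

**Mean.** Put $R(z)=\sup_{v\in I}|b(v,z)-b^*(v^*,z)|$ and

$$u(x)=R(z)\mathbf 1\{\operatorname{dist}(f(x),I^*)\le LR(z)\}.$$

If $x\in S_b(v)$, then $f(x)\ge v^*-LR(z)$. Hence

$$\eta_\ell(x)-\phi_\ell(v^*)\ge|f(x)-v^*|/L-2L^2u(x).$$

The mirror inequality holds for $x'\notin S_b(v)$. Therefore $P^{\otimes2}k_R\ge\Delta/L-2L^2P(u\deg)$.

Under **(C1)**, $R\le\bar\epsilon$ gives $Pu^2\le C\bar r\bar\epsilon^2$. Under **(C2)**, (3) gives $\int R^2\le C\bar\epsilon^2$, and so

$$P(u^2\mathbf 1\{R\le\bar r\})\le C\bar r\bar\epsilon^2,\qquad P(u\mathbf 1\{R>\bar r\})\le C\bar\epsilon^2 .$$

Each section of $\mathcal D$ has volume at most $\max(a_1,a_2)+2r$. Thus $\deg\le C(r+a_1+a_2)$ under **(C2)**. In both cases Cauchy–Schwarz, (6) and (7) yield

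$$P(u\deg)\le C\sqrt{\bar r\bar\epsilon^2\Delta}+C\bar\epsilon^2(r+a_1+a_2)\le C\Delta/\sqrt A .$$

Hence $P^{\otimes2}k_R\ge\Delta/(2L)$.

**Variance.** By (6) and (7), $\sigma_{1,\ell}^2+\epsilon\sigma_{2,\ell}^2\le C\Delta$. Let $\bar\Delta$ be the average of $\Delta$ over sources with the panel's weights. Then (4) and (7) give $\mathbb P(\hat k_R\le0)\le Cr\epsilon^2/\bar\Delta\le C/A$. ∎

### A.5 Proof of Theorem 2: Upper Bound

Call the case $\gamma=1-(d-1)/(2\beta)$ *exceptional*. For a large constant $C_1$, take $\epsilon=\max(C_1\epsilon_*,n^{-1/2})$. In the exceptional case, replace $C_1$ by $C_1\log^2(e/\epsilon_*)$. If $\epsilon$ is not small, the claimed bound is trivial.

**Schedule.** Put $h_0=\epsilon^\gamma$ and $D_0=D$. Under **(C1)**, $i_*=0$ and there is no screening. Under **(C2)**, put $\Lambda=\log^3(1/\epsilon)$ and

$$\bar D=\max\{D,\,2\Lambda(h_0/\epsilon)^2\},\qquad \varrho=\Lambda(h_0/\epsilon)^2/\bar D\le\tfrac12,$$

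$$h_i=\max\{\epsilon,\,h_0\varrho^{2^i-1}\},\qquad D_{i+1}=\Lambda(h_i/\epsilon)^2 .$$

Let $i_*$ be the first index with $h_i=\epsilon$. Then $D_i/h_i\le\bar D/h_0$ for all $i\le i_*$. The first two terms of (1) ensure that each $h_i$ meets the hypothesis of Lemma 2. The third gives $(h_0/\epsilon)^2\le D$. Under **(C1)**, set $\bar D=D$.

Outside the exceptional case, $(h_0/\epsilon)^2/D$ is a positive power of $\epsilon$. Then $\bar D=D$ and $i_*\le C$. In the exceptional case, $\bar D\le2\Lambda D$ and $i_*\le\log_2\log_2(1/\epsilon)+2$. Thus $\bar\epsilon=\epsilon_{i_*}$ is at most $C\epsilon$ in the first case and at most $\epsilon\log^C(1/\epsilon)$ in the second.

Round $i$ uses $G_i=\lceil C_2D_i\rceil$ panels, with Step 3 counted as round $i_*$. A piece contains at most $9/h_0^2\le9/(h_ir\epsilon^2)$ pairs, so panels can be formed greedily. They consume at most $C(i_*+1)\bar D/(h_0r\epsilon^2)$ pairs in total.

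The pieces supply at least $N(h_0)/(2h_0)$ pairs. This is enough for large $C_1$, because

$$N(h_0)r\epsilon^2/D=N(\epsilon^\gamma)\epsilon^\nu\ge(\epsilon/\epsilon_*)^2 .$$

**Screening.** Condition on the earlier rounds, and suppose that there are at most $e^{CD_i}$ candidates. Note that $D_i\ge\log(1/\epsilon)$. For large $C_2$, Lemma 2, Hoeffding's inequality and a union bound show that both statements below hold with probability at least $1-\epsilon$:

- Every $\epsilon_i$-good candidate survives.
- In every match, at most a quarter of the panels abstain while having $V\le\tau/2$.

A list that had an $\epsilon_i$-good member therefore retains an $\epsilon_{i+1}$-good member.

Any two members of a new list have played each other and survived, so at least half of the panels abstained. At least a quarter of the panels thus have $V>\tau/2$. Let $(\lambda_\ell)$ be the average of the panels' weight vectors. Since $V_\ell\le\mathbb E_v(P_\ell\psi_v)^2$,

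$$\rho_X^2\ge\tau/8\ge c(\epsilon/h_i)^2\rho^2 .$$

By Lemma 1, each new list has log-cardinality at most $CD_{i+1}$. There are at most $2/\epsilon$ lists, so the induction continues.

**Final round.** By Lemma 3 and the same union bound, all $\bar\epsilon$-good candidates survive with probability at least $1-\epsilon$. No panel abstains in this round, so no two survivors have played each other.

Under **CSPD**, compare a survivor with the good candidate at its level $v$. Their regions have equal volume, so the survivor's region is within $C\bar\epsilon$ of $S_{b^*}(v)$, which is nested with $C_{j,\alpha}$. Under **g-CSPD**, compare it with the good candidate at the level nearest $v_\alpha$. Either way, every surviving region $S$ satisfies

$$\min(|S\setminus C_{j,\alpha}|,\,|C_{j,\alpha}\setminus S|)\le C\bar\epsilon .$$

The level nearest $v_\alpha$ has a survivor. The total failure probability so far is at most $(i_*+1)\epsilon\le\bar\epsilon$.

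**Selection.** A survivor at level $v$ has volume $1-v$, so $|S\triangle C_{j,\alpha}|\le|v-v_\alpha|+C\bar\epsilon$. Each summand in Step 4 has mean

$$\mu_v=\int(\mathbf 1_{C_{j,\alpha}}-\mathbf 1_S)\eta_Q\,dQ_X .$$

We have $|\mu_v|\ge L^{-2}|v-v_\alpha|-C\bar\epsilon$ at every surviving level, and $|\mu_v|\le C\bar\epsilon$ at the level nearest $v_\alpha$.

By Hoeffding's inequality, a level with $|v-v_\alpha|\ge C\bar\epsilon$ is selected with probability at most $4\exp\{-cn(v-v_\alpha)^2\}$. The grid spacing is $\epsilon\ge n^{-1/2}$. Summing over the grid shows that the selected region $\hat S$ satisfies $\mathbb E\,Q_j(\hat S\triangle C_{j,\alpha})\le C\bar\epsilon$.

**Calibration.** The sets $\hat S$ and $\hat C_{j,\alpha}$ are nested. Hence

$$Q_j(\hat C_{j,\alpha}\triangle C_{j,\alpha})\le2Q_j(\hat S\triangle C_{j,\alpha})+|Q_j(\hat C_{j,\alpha})-(1-\alpha)| .$$

The score $f_{\hat b}$ has a continuous law under $Q_j$. Given $n_j$, the miscoverage is thus the $\lfloor\alpha(n_j+1)\rfloor$-th uniform order statistic, or zero. Its mean distance from $\alpha$ is at most $2(n_j+1)^{-1/2}$. This has expectation at most $Cn^{-1/2}$, because $Q(Y=j)\ge1/L$. The risk is therefore at most $C\bar\epsilon$.

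Finally, half of the target sample is itself a source satisfying **CSPD** and **(C1)**. The result just proved, applied to that source alone, gives risk at most $Cn^{-\beta/(2\beta+d)}$. ∎

### A.6 Proof of Theorem 2: Lower Bound

In all constructions, the probability of not belonging to class $j$ is divided equally among the other classes.

**The term $n^{-1/2}$.** Take $f=s$, uniform covariates, and source posteriors $\frac12+\frac s{16}$. Let $\phi_0(v)=\frac12+tv$ with $t=1/16$ or $t=1/16+cn^{-1/2}$. For small $c$, the two data laws have Kullback–Leibler divergence at most $1/2$.

The threshold solves $v_\alpha+tv_\alpha^2=\alpha(1+t)$. Its derivative in $t$ is $(\alpha-v_\alpha^2)/(1+2tv_\alpha)\ge c$. The optimal regions thus differ in volume by $cn^{-1/2}$, and the two-point method gives this lower bound.

**Targets for the main term.** Now let $\phi_0(v)=\frac12+\frac v{16}$ and let $Q_X$ be uniform. Then $v_\alpha$ does not depend on $b^*$. Let $1/r_0$ be a large odd integer and put $\epsilon=c_0r_0^\beta$, with $c_0$ small. Define $r$, $D$ and $h=\epsilon^\gamma$ from this $\epsilon$.

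Fix a nonzero smooth function $\sigma$, supported inside $(0,1)^{d-1}$, with $|\sigma|\le1$, that changes sign under $z_1\mapsto1-z_1$. Place rescaled copies $\sigma_i$ on the $D'=r_0^{-(d-1)}\asymp D$ cubes of side $r_0$. Fix a smooth $\Psi:\mathbb R\to[0,1]$, supported in $[-1,1]$ and equal to one on $[-\frac12,\frac12]$. For $\omega\in\{\pm1\}^{D'}$, put

$$\sigma_\omega=\sum_i\omega_i\sigma_i,\qquad F_\omega(x)=s+\epsilon\Psi\Big(\frac{s-v_\alpha}{r_0}\Big)\sigma_\omega(z).$$

For small $c_0$ we have $\partial_sF_\omega\in[\frac12,\frac32]$. Let $G$ be the distribution function of $F_\omega$ under Lebesgue measure. It does not depend on $\omega$, and it satisfies $G'\in[\frac23,2]$ and $G(v_\alpha)=v_\alpha$. Take $f=G\circ F_\omega$.

Rescale by $r_0$ and apply the implicit function theorem, with $\epsilon/r_0$ as a parameter. The contours of $f$ then have the form

$$b_\omega(v,z)=v+\epsilon\,\Theta\big((v-v_\alpha)/r_0,\ \sigma_\omega(z),\ \epsilon/r_0\big).$$

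Here $\Theta$ is a fixed smooth function that vanishes when its first argument is outside $[-1,1]$. Derivatives of order $i$ of $b_\omega-v$ are $O(\epsilon r_0^{-i})$, so $b_\omega\in\mathcal B$ for small $c_0$.

The optimal region is $\{s\ge v_\alpha-\epsilon\sigma_\omega(z)\}$. The target sample has divergence at most $Cnr_0\epsilon^2$ from the one with $f=s$.

**Three kinds of shift.** We construct a number $\bar h\asymp h$ with $\bar h\ge\epsilon$, a fair sign $\xi$, and a random function $g\ge-1/2$ of $z$, such that

$$\int g\,dz=0,\qquad\mathbb Eg=0,\qquad\bar h\,\mathbb E[\xi g]=\epsilon\sigma_\omega .\tag{8}$$

1. *Under* **(C1)**. Draw a uniform index $i$ and a fair sign $U$. Put $g=D'(U\sigma_i)_+-\frac12\sum_{i'}|\sigma_{i'}|$, $\xi=U\omega_i$ and $\bar h=2\epsilon$.

2. *Under* **(C2)**, *in the exceptional case.* Draw independent fair signs $U_i$. Put $g=\frac12\sum_iU_i\sigma_i$ and $\xi=\operatorname{sign}(\sum_i\omega_iU_i)$, noting that $D'$ is odd. Then $\mathbb E[\xi U_i]=\omega_i\pi_0$, where $\pi_0\asymp D^{-1/2}$ is the probability that $D'-1$ fair signs sum to zero. Put $\bar h=2\epsilon/\pi_0$.

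3. *Under* **(C2)**, *otherwise.* Put $\bar h=2h$ and $g=\xi(\epsilon/\bar h)\sigma_\omega$. In this case (1) gives $\epsilon^2\min(r,h)\le h^5$.

In Cases 2 and 3, $|g|\le1/2$. In Cases 1 and 2, the law of $g$ does not depend on $\omega$.

**Random sources.** Let $a(s)=\Psi((s-v_\alpha)/r_0)$ under **CSPD**, and $a(s)=\mathbf 1\{|s-v_\alpha|\le33\epsilon\}$ under **g-CSPD**. Put $F^a=s+\epsilon a(s)\sigma_\omega(z)$. Call a point *active* if $a(s)\ne0$. The active values of $s$ have measure at most $Cr$.

Divide the line into cells $J_i$ of length $10\bar h$. Let $\chi_i$ equal one within distance $\bar h$ of $J_i$ and fall linearly to zero over a further distance $4\bar h$. At most two $\chi_i$ are nonzero at any point.

Let $c_3$ be a small constant. For each source with $m_\ell\bar h\le c_3$, draw independent copies $(g_i,\xi_i)$, one per cell. Give the source the density $1+a(s)g_i(z)$ for $s\in J_i$, and the posterior $\phi(F^a)$, where

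$$\phi(t)=\frac12+\frac1{16}\Big(t-\bar h\sum_i\xi_i\chi_i(t)\Big).$$

For larger sources, set $g_i=0$ and $\xi_i=0$.

On $[0,1]$, $\phi$ has slopes in $[\frac1{32},\frac3{32}]$ and values in $[\frac14,\frac34]$. A contour meets at most two cells and $\int|g_i|\le1$, so $f(X)$ has density at most $9$. Under **CSPD** we have $F^a=F_\omega$, and every realization belongs to $\mathcal P$. The case of **g-CSPD** needs one more step, given below.

**Divergence of one source.** We show that the marginal law of a source sample of size $m$ has divergence at most

$$C\,m\min(1,mh)\,r\epsilon^2\tag{9}$$

from a reference law that does not depend on $\omega$. For a larger source, use the reference posterior $\frac12+\frac s{16}$. Then (9) is immediate.

For a small source, the reference law is as follows. The covariates keep their marginal law in Cases 1 and 2, and are independent and uniform in Case 3. Labels are drawn with posterior $\phi(s)$, where $\phi$ is built from fresh fair signs independent of the covariates. Under both laws the coordinates $s$ are independent and uniform. We apply the chain rule.

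*Covariates.* Only Case 3 contributes. Given the coordinates $s$, the cells are independent. In a cell with $q$ active points, the joint density of the $z$'s equals one if $q\le1$. Otherwise it is within $2^q(\epsilon/\bar h)^2$ of one, and the divergence is at most $4^q(\epsilon/\bar h)^4$.

If the active part of the cell has length $p$, then $\mathbb E[4^q\mathbf 1\{q\ge2\}]\le C(mp)^2$. Summing over cells bounds the covariate divergence by

$$Cm^2r\min(r,h)(\epsilon/h)^4\le Cm^2rh\epsilon^2 .$$

*Labels.* Join two observations if their cell indices differ by at most two, and call the connected components *clusters*. A label in cell $i$ depends only on $\xi_{i-1},\xi_i,\xi_{i+1}$. Given the covariates, the signs are independent, and hence so are the clusters.

A cluster with no active point has the same label law as under the reference. So does a singleton. Indeed, for a singleton in cell $i$, (8) gives $\bar h\,\mathbb E[\xi_i\mid x]=\epsilon a(s)\sigma_\omega(z)$. The neighboring signs have mean zero, and $\chi_i(F^a)=1$. Its label therefore has mean $\frac12+\frac s{16}$ under both laws.

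If a cell contains $q$ points, the conditional mean of its sign is at most $Cq\epsilon/\bar h$ in absolute value:

- In Case 1 this is trivial.
- In Case 2 the points depend on at most $q$ of the $U_i$. Fixing $q$ votes moves the mean of a majority of $D'$ fair votes by at most $Cq/\sqrt{D'}$.
- In Case 3 each point changes the log-odds of the sign by at most $C\epsilon/\bar h$.

Now fix a label vector for a cluster of size $q\ge2$. Replacing $F^a$ by $s$ changes its probability by at most $q\epsilon$. Flipping one sign changes it by at most $q\bar h$. So resetting all conditional sign means to zero changes it by at most $Cq^2\epsilon$. Each label vector has reference probability at least $4^{-q}$. The $\chi^2$ divergence of the cluster, and hence its Kullback–Leibler divergence, is thus at most $C^q\epsilon^2$.

Counting spanning trees, the expected number of clusters of size $q$ with an active point is at most

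$$Cmr\binom{m-1}{q-1}q^{q-2}(50\bar h)^{q-1}\le Cmr(Cm\bar h)^{q-1}.$$

For small $c_3$, summing over $q\ge2$ bounds the label divergence by $Cm^2rh\epsilon^2$. This proves (9).

**Enforcing g-CSPD.** Here $\eta=\phi(F^a)$ need not be a function of $F_\omega$. We repair this with an arbitrarily small change in the data law.

Fix a realization of a source, and take $c_0\le1/66$. Put $e(t)=\frac{3\epsilon}{16}\mathbf 1\{|t-v_\alpha|>32\epsilon\}$, so that $|\eta-\phi(F_\omega)|\le e(F_\omega)/2$. Let $\bar\eta(t)=\mathbb E[\eta\mid F_\omega=t]$, in a version with $|\bar\eta-\phi|\le e/2$ everywhere.

Partition $[0,1]$ into short intervals, and let $\xi'(t)$ be an independent fair sign on each. At $t=F_\omega(x)$, multiply the covariate density by the first expression below and replace the posterior by the second:

$$1+\xi'(t)\frac{\eta(x)-\bar\eta(t)}{2e(t)},\qquad\tilde\phi(t)=\bar\eta(t)+2\xi'(t)e(t).$$

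We read $0/0$ as $0$. The multiplier lies in $[\frac12,\frac32]$ and preserves the law of $F_\omega$. Also $|\tilde\phi(t)-\phi(t)|\le\frac52e(t)\le|t-v_\alpha|/64$. Every modified source therefore satisfies **(B)** at $v_\alpha$, as well as the relevant density assumption.

Averaging over $\xi'$ restores the original density of $(x,y)$. It does so jointly for observations whose values of $F_\omega$ fall in distinct intervals. As the partition is refined, the total variation distance between the original and modified data laws tends to zero.

**Conclusion.** We use two standard results (Tsybakov, 2009, Chapter 2). By the Varshamov–Gilbert lemma, there is a set $\Omega$ of at least $2^{D'/8}$ sign vectors at mutual Hamming distance at least $D'/8$. Their optimal regions differ pairwise in volume by at least $c\epsilon$.

Fano's inequality states that if $\#\Omega\ge16$ and all data laws are within divergence $\frac14\log\#\Omega$ of a common law, then every test has average error at least $1/2$.

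Take the largest admissible $\epsilon\le c_4\min\{\epsilon_*,n^{-\beta/(2\beta+d)}\}$. It is within a constant factor of this bound. By (9), the total divergence is at most

$$C\{N(h)r\epsilon^2+nr_0\epsilon^2\}\le CD\{N(\epsilon^\gamma)\epsilon^\nu+n\epsilon^{2+d/\beta}\}\le Cc_4^2D .$$

For small $c_4$, Fano's inequality applies. The testing error remains at least $1/4$ after the **g-CSPD** modification.

The optimal region depends only on $\omega$, and $Q_j$ has density bounded below. Every estimator therefore has average risk at least $c\epsilon$ under a prior supported on $\mathcal P$. Together with the $n^{-1/2}$ bound, this proves the theorem. ∎
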